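# Learning the Valuations of a k-demand Agent Without a Central Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly the valuations of a $k$-demand agent can be learned when the items belong to different sellers, who cannot communicate and see only their own sales. For $n$ items with values in $\{0,\dots,W\}$, a single seller needs about $\frac{n\log W}{k\log(n/k)}$ rounds. Over a wide range of $W$, we determine the cost of separating the sellers up to lower-order terms. With one item per seller, deterministic sellers need exactly *twice* as many rounds as a single seller, while sellers with private coins lose nothing, even if they may never err. For a unit-demand agent and $s$ deterministic sellers of equal size, the answer is $n\log W/\log(n/\sqrt s)$. The deterministic upper bounds come from a *differential ranking* algorithm. The matching lower bounds come from an adversary that hides a common shift in many values at once.

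## 1. Introduction

A simple way to elicit an agent's preferences is to post prices and watch what he buys. Consider a $k$-demand agent, who has a value $v_i\in\{0,\dots,W\}$ for each of $n$ items and buys the at most $k$ items that give him the highest positive utility. Offering the items $k$ at a time and running binary searches reveals all values in about $(n/k)\log_2 W$ rounds. Zhang & Conitzer (2020) showed that a learner can save a factor of $\log_2(n/k)$ by offering all items together, because the identity of each purchased item then carries that many bits.

This saving appears to require a learner who controls all prices and sees the whole bundle. But an agent who chooses among $n$ products is often choosing among $n$ firms. Each firm sets one price and sees one bit, namely whether it made a sale. Usually it did not, and then it cannot tell whether its price exceeded the agent's value or another firm made a better offer.

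For a unit-demand agent the problem has a short abstract form. Each of $n$ players is assigned a number that nobody knows. In every round, each player chooses an amount to subtract from her number. If some result is positive, the player with the largest result is told so, and the others hear nothing. How long does it take until every player knows her own number?

The players can take turns, which gives up the logarithmic saving. To our knowledge, it has not been asked whether they can do better. We show that they can, and that the optimal constant depends on whether they may toss coins.

### 1.1. Our Results

Logarithms are natural unless a base is shown. Write
$$a=\frac nk,\qquad Q^*=\frac{n\log W}{k\log(n/k)}.$$
Unless stated otherwise, asymptotic statements refer to the regime
$$a\to\infty,\qquad \frac{\log W}{\log a}\to\infty,\qquad \log W\le a^{o(1)}. \tag{1}$$
The optimal numbers of rounds, each up to a factor of $1+o(1)$, are as follows.

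| Market | Deterministic | Private coins, no errors |
|---|---|---|
| One seller (Zhang & Conitzer, 2020) | $Q^*$ | $Q^*$ |
| One seller per item | $2Q^*$ | $Q^*$ |
| $s$ sellers of equal size, $k=1$ | $\dfrac{n\log W}{\log(n/\sqrt s)}$ | $Q^*$ |

Section 2 treats deterministic sellers with one item each. Our algorithm sells all items twice in the same order, and each seller reads a digit of its value from the difference between its two sale times. Our main technical result is that the resulting factor of two is unavoidable for every deterministic protocol.

Both bounds are explicit and also apply outside (1). For example, when $k=1$ and $W=\lfloor n/\log n\rfloor$, they show that separate deterministic sellers need $(2+o(1))n$ rounds. A single seller needs at most $n+W$, by lowering a uniform price whenever nothing sells and withdrawing the items that do.

Section 3 interpolates between the two market structures for a unit-demand agent. With $n^\gamma$ sellers, the deterministic complexity is $2/(2-\gamma)$ times that of a single seller. Section 4 shows that private randomness removes the loss.

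### 1.2. Related Work

The closest work is that of Zhang & Conitzer (2020), whose model of the agent we adopt. For one seller and $k=o(n)$, they give a deterministic algorithm with $(1+o(1))(Q^*+n/k)$ queries. Their Proposition 1 shows that every correct algorithm, even a randomized one, makes at least $(1-o(1))Q^*$ queries in expectation on uniformly random values. We borrow their idea of pricing against a reference item of known value. Goldberg, Lock & Marmolejo-Cossío (2022) learn strong substitutes demand from demand queries, and Teng & Wang (2025) learn revenue-optimal prices for a unit-demand buyer. Both have a single learner.

Sellers who see only their own demand appear in work on price competition, such as that of Bracale et al. (2025). There, rivals' prices are visible, demand is parametric, and the objective is regret. Our sellers follow an agreed protocol and are limited only by information, as in the uncoupled procedures of Hart & Mansour (2010). Their feedback resembles that of acknowledgment-based contention resolution (Goldberg, Jerrum, Kannan & Paterson, 2004).

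Several of our tools have precedents. Signaling through interference is used in multi-player bandits by Boursier & Perchet (2019), and Sankararaman et al. (2021) let players infer their rank from the time of their first success. Random start times are a classical remedy for congestion (Leighton et al., 1994). Our adversary regroups sellers on the binary-counter schedule of Bentley & Saxe (1980).

## 2. Deterministic Sellers

We use the following model. There are $s$ sellers, each owning $m=n/s$ items, and we assume $1\le k\le n$ and $W\ge1$. In each round, each seller posts a price $p_i\in\mathbb R\cup\{\infty\}$ for each of its items. As in the single-seller model, negative prices are allowed. Among the items with positive *utility* $v_i-p_i$, the agent buys the $k$ best, or all of them if there are fewer. Ties between items, or with not buying, are broken by a fixed order.

A seller knows the parameters, its own index and the round number. It observes only which of its own items were bought, and it must eventually output the values of its own items. The cost of a deterministic protocol is the worst-case number of rounds until all sellers have done so.

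In the baseline protocol, which we call *taking turns*, the items are split into $\lceil a\rceil$ groups of size at most $k$. Each group in turn runs binary searches while all other prices are $\infty$. This takes $\lceil a\rceil\lceil\log_2(W+1)\rceil$ rounds.

### 2.1. The Differential Ranking Algorithm

Let $m=1$. Suppose every seller posts a low price and withdraws after one sale. The agent then buys the items in decreasing order of utility, so each seller learns roughly its rank. A rank says little about a value. We therefore repeat the process, this time inserting $k$ offers of known utility at each of $D-1$ evenly spaced levels. Each level above an item delays its sale by exactly one round, so the delay reveals a base-$D$ digit.

> **Algorithm 1: Differential Ranking** (with integer base $D\ge2$)
>
> 1. Sellers $1,\dots,k$, called *markers*, find their values by binary search while all others post $\infty$.
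> 2. Each seller $i>k$ sets $\ell_i=0$. Let $P=\lceil\log_D(W+1)\rceil$.
> 3. For $u=D^{P-1},\dots,D,1$:
>    - *First pass* ($\lceil a\rceil$ rounds). Markers post $\infty$. Seller $i>k$ posts $\ell_i-\frac12$ until it sells, in round $t_i$ of the pass, and posts $\infty$ afterwards.
>    - *Second pass* ($\lceil a\rceil+D$ rounds). Seller $i>k$ does the same and sells in round $t_i'$. Marker $j$ posts $v_j-cu$. It starts with $c=D-1$, lowers $c$ by one after each of its own sales, and posts $\infty$ once $c=0$.
>    - Seller $i>k$ adds $\big(D-1-(t_i'-t_i)\big)u$ to $\ell_i$.
> 4. Seller $i>k$ outputs $\ell_i$.

**Theorem 1.** *Algorithm 1 is correct and uses at most*
$$\lceil\log_2(W+1)\rceil+\big(2\lceil a\rceil+D\big)\lceil\log_D(W+1)\rceil$$
*rounds. With $D=\lceil a/\log a\rceil$, this is $(2+o(1))Q^*$.*

*Proof.* We show that $r_i=v_i-\ell_i$ lies in $[0,Du)$ at the start of each iteration and in $[0,u)$ at its end. The former holds initially. In both passes, item $i>k$ is offered at utility $r_i+\frac12>0$. If $\rho_i$ is its rank among these offers, then $t_i=\lceil\rho_i/k\rceil$.

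For the second pass, list these offers together with all $k(D-1)$ marker offers, in the agent's order of preference. The $k$ marker offers of utility $cu$ are consecutive and appear in the same order for every $c$. Successive offers of one marker are therefore at least $k$ positions apart.

We claim that in round $t$ the agent buys the offers in positions $(t-1)k+1,\dots,tk$, as far as these exist. By induction, exactly the earlier positions have been sold. If a marker offer in the current block has a predecessor from the same marker, that predecessor is in an earlier position. So the whole block is on the market, and the agent prefers it to everything else on the market. This proves the claim.

Exactly $D-1-\lfloor r_i/u\rfloor$ marker levels exceed $r_i+\frac12$, and each contributes $k$ offers ahead of item $i$. Hence
$$t_i'-t_i=D-1-\lfloor r_i/u\rfloor,$$
and the update replaces $r_i$ by $r_i\bmod u$. After the last iteration $r_i=0$. Adding the lengths of the steps gives the round count. ∎

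### 2.2. A Matching Lower Bound

Algorithm 1 spends two sales on each digit, although the time of a single sale has enough possible values to encode one. We now show that this cannot be improved. The theorem also covers the setting of Section 3.

**Theorem 2.** *Suppose $m=1$ or $k=1$, and let $\Lambda=2+\log_2\big(a(W+1)\big)$. Every correct deterministic protocol uses at least*
$$\frac{2n\log(W+1)-s}{k\,\big(\log(nm/k)+9\log\Lambda+15\big)}$$
*rounds.*

Under (1) we have $\log\Lambda=o(\log a)$, so Theorems 1 and 2 give the following.

**Corollary 1.** *With one item per seller, the deterministic complexity is $(2+o(1))Q^*$.*

The proof exploits the fact that a deterministic seller follows a fixed sequence of prices until its next sale. The adversary can therefore rehearse the competition in a group of sellers in advance, using random values, and fix the only round in which each seller may sell. It then shifts the values by a common random amount, which leaves their relative order unchanged. A sale confines a value to a short interval, but its time is a poor guide to where that interval lies. The seller has to learn the location as well, and this doubles the information it must receive.

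**Preliminaries.** Fix an optimal protocol with $T$ rounds. Taking turns shows that $T\le2a(W+1)$, so $1+\log_2T\le\Lambda$. Since $m=1$ or $k=1$, a seller sells at most one item per round. Its *history* is thus a string whose symbols are its own items and "no sale". Extend its prices and outputs arbitrarily to histories that never occur, keeping outputs in $\{0,\dots,W\}^m$.

Replace infinite prices by $W+1$. There are finitely many prices and values, so adding a small item-specific constant to all prices of each item reproduces the tie-breaking order. We may therefore assume that two items never have equal utility and that no utility is zero.

Put $\eta=1/(32\Lambda^3)$. The adversary maintains an integer interval $B_i$ for each item, initially $\{0,\dots,W\}$. A seller's *box* is the product of its items' intervals.

**Cohorts.** Let $b(t)$ be the largest power of two dividing $t$. At the start of round $t$, all sellers who are not in a cohort form a new *cohort*. Any members still present after round $\min\{T,\,t+b(t)-1\}$ leave it then. We call a seller's stay in one cohort a *stint*.

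When a cohort forms, each of its items receives a *scale* $M_i$, the largest power of two not exceeding $\max\{1,\eta|B_i|\}$. Thus
$$M_i\ge\eta|B_i|/2\qquad\text{and}\qquad M_i-1\le\eta|B_i|. \tag{2}$$
The cohort's items of a given scale form a *class*. Let $R_i$ consist of the top $M_i$ elements of $B_i$. The adversary independently draws:

- for each item, a *virtual value* $\xi_i$, uniform in $R_i$;
- for each class, of scale $M$ say, a *shift*, uniform in $\{0,\dots,\lceil M/m\rceil-1\}$.

Write $\theta_i$ for the shift of item $i$'s class. By (2), $\theta_i\le(M_i-1)/m\le\eta|B_i|/m$ and $R_i-\theta_i\subseteq B_i$.

**The rehearsal.** The adversary next simulates the cohort's whole lifetime, using the prices that its members would post if they kept seeing no sale. In each round and each class, it ranks the remaining members' items by *virtual utility* $\xi_i-p_i$, regardless of sign. The top $k+1$ items are *flagged* and the top $k$ are also *nominated*, in each case taking all items if there are fewer. The $(k+1)$-st highest virtual utility, if it exists, is the *level* $\lambda$ of the class in that round.

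The owner of a flagged item leaves the cohort at the end of that round, both in the rehearsal and in the real run. Note that the rehearsal does not depend on the cohort's shifts.

The *fate* of an item records whether it is flagged, in which round, and whether it is nominated. Let $J_i$ be the set of $x\in R_i$ such that replacing $\xi_i$ by $x$, with all other virtual values fixed, leaves the fate of $i$ unchanged.

**Lemma 1.** *The set $J_i$ is an interval containing $\xi_i$. Every $x\in J_i$ satisfies $x-p_i<\lambda$ in each round where $i$ is present but not flagged. It satisfies $x-p_i>\lambda$ in a round where $i$ is nominated and $\lambda$ exists.*

*Proof.* Fix the other virtual values, and consider the rehearsal in which $i$ is omitted from the rankings. Whatever $\xi_i$ is, the actual rehearsal agrees with this one until $i$ is flagged. So $i$ is flagged in the first round in which its owner is present and its virtual utility exceeds the $(k+1)$-st highest among the other items of its class. It is nominated if it also exceeds the $k$-th highest. Missing entries count as $-\infty$.

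Each fate is thus described by upper and lower bounds on $\xi_i$, so $J_i$ is an interval. When $i$ is not flagged, $\lambda$ is the $(k+1)$-st highest virtual utility among the others. When $i$ is nominated, $\lambda$ is the $k$-th highest among them. This gives both inequalities. ∎

**The real answers.** In each round, define for every item
$$z_i=\begin{cases}\min J_i-\theta_i&\text{if $i$ is flagged in this round,}\\ \max J_i-\theta_i&\text{otherwise.}\end{cases}$$
The adversary buys what an agent with values $z$ would buy in the whole market. When a seller leaves its cohort, the intervals of its items are updated. If item $i$ has just been bought, $B_i$ becomes $J_i-\theta_i$. Otherwise it becomes $\{x\in B_i:x\le z_i\}$. Both are nonempty subintervals of $B_i$.

**Lemma 2.** *Only nominated items are bought. After round $T$, each seller's box consists of the single vector that it outputs.*

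*Proof.* Assume inductively that no seller has sold during its current stint, so that real and rehearsed prices agree. Consider an item $i$ that is not nominated in the current round. Its class has a level $\lambda$ and $k$ nominees.

We have $z_i-p_i\le\lambda-\theta_i$. This follows from Lemma 1 if $i$ is not flagged, and from $\min J_i\le\xi_i$ if it is. By Lemma 1 again, each of the $k$ nominees has utility above $\lambda-\theta_i$ under $z$. So $i$ is not bought. Every seller that sells therefore leaves its cohort at once, which completes the induction.

Now take any $v$ in the product of the final intervals. The update rule ensures that in every round $v_i\ge z_i$ for the items bought and $v_i\le z_i$ for all others. Raising the values of purchased items and lowering the rest does not change the agent's choice. Thus $v$ produces exactly the adversary's answers. Since the protocol is correct, $v$ equals the output. ∎

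**The potential.** Let $q=k/(2n)$, so that $mq\le\frac12$. For a given seller, consider a random string of $T$ independent symbols, in which each of its items has probability $q$ and "no sale" has probability $1-mq$. Let $\mu(y,B)$ be the probability that this string begins with $y$ and makes the seller output a vector in $B$. The *potential* of a seller with history $y$ and box $B$ is
$$\phi=\frac{\mu(y,B)}{|B|^2}.$$
Extending $y$ or shrinking $B$ cannot increase $\mu$, and $\mu$ is positive at the end by Lemma 2. So $\phi$ is always positive.

The square in the denominator is the source of the factor of two. The next lemma shows that, despite the square, $\phi$ grows slowly.

**Lemma 3.** *Condition on everything drawn before a cohort forms, and fix one of its members. Let $\phi$ and $\phi'$ be that seller's potentials before and after the stint, and let $f$ be the number of its items flagged in the stint. Then*
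$$\mathbb E\log\frac{\phi'}{\phi}\le\Pr[\text{the stint ends in a sale}]\cdot\log\frac{4m}{\eta^3}+8\eta\,\mathbb E f+5\eta .$$

The idea is that a sale confining a value to a translate of $J$ multiplies $1/|B|^2$ by a factor proportional to $|J|^{-2}$. One factor of $|J|$ is recovered from the probability of being nominated in that round, and a second from the independent shift. Appendix A gives the calculation.

*Proof of Theorem 2.* Cohorts with the same value of $b$ do not overlap in time, so at most $\Lambda$ cohorts exist in any round. Each has at most $\Lambda$ classes. The total number $F$ of flags therefore satisfies
$$F\le(k+1)\Lambda^2T\le2k\Lambda^2T.$$

A seller with no flagged item in the cohort formed at time $t$ next joins the cohort formed at $t+b(t)$, and $b(t+b(t))\ge2b(t)$. Cutting each seller's sequence of stints after every stint with a flag thus leaves pieces of length at most $\Lambda$. So the total number $N$ of stints is at most $\Lambda(s+F)$. By the choice of $\eta$,
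$$8\eta F+5\eta N\le kT+s.$$

Let $\Phi$ be the sum of $\log\phi$ over all sellers. Initially $\Phi=-2n\log(W+1)$. There are at most $kT$ sales, so summing Lemma 3 over all stints gives
$$\mathbb E\,\Phi_{\rm final}\le-2n\log(W+1)+kT\log\frac{4m}{\eta^3}+kT+s.$$
By Lemma 2, each final potential equals the probability that the seller's random string is its actual history. Hence
$$\Phi_{\rm final}\ge kT\log q+sT\log(1-mq)\ge-kT\log\frac{2n}{k}-kT.$$
Combining the two inequalities yields
$$2n\log(W+1)-s\le kT\Big(\log\frac{nm}{k}+9\log\Lambda+18\log2+2\Big).$$
Since $18\log 2+2<15$, the theorem follows. ∎

## 3. Sellers with Several Items

Now let $k=1$ and $m\ge2$. A seller learns from which item it sells as well as from when it sells. The time of a sale has to be interpreted through a second pass, but the identity of the item does not. We arrange for both passes to reveal new identities.

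The sellers first take turns to learn two values each. Every seller uses one known item as its *reference*, and seller 1 uses its other known item as the single marker.

In a *plain query*, a seller names some of its unknown items, with integer thresholds $\tau_i\ge0$. The answer is "none" if every *excess* $e_i=v_i-\tau_i$ is negative. Otherwise it is an item of maximum excess. A *fine query* with integer unit $u\ge1$ requires all excesses to be below $Du$, and also returns $\lfloor e_i/u\rfloor$ for the item in the answer.

**Lemma 4.** *Let $D\ge1$. In $2s+D-1$ rounds, all sellers can make one fine query each, with a common unit $u$, and one plain query each.*

*Proof.* To offer a query, a seller posts $\tau_i-\frac12$ on the named items, prices its reference at utility $\frac14$, and posts $\infty$ elsewhere. It withdraws all these offers once one of them sells. Its best offer has utility in $[\frac14,W+\frac12]$ and identifies the answer to the plain query, with the reference standing for "none".

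In a first pass of $s+D-1$ rounds, the sellers offer their fine queries while the marker moves through the utilities $(D-1)u,\dots,u$ as in Algorithm 1. Let $t_j$ be the round in which seller $j$'s best offer sells, and let $\rho_j$ be the rank of $t_j$ among $t_1,\dots,t_s$. If that offer is a named item $i$, counting the marker offers above it gives
$$t_j=\rho_j+D-1-\lfloor e_i/u\rfloor.$$

In a second pass of $s$ rounds, without the marker, seller $j$ offers its plain query with all prices lowered by $(s+D-t_j)(W+1)$. This does not change which of its offers is best, and it makes the agent serve the sellers in increasing order of $t_j$. Seller $j$ thus sells in round $\rho_j$, and can compute $\lfloor e_i/u\rfloor$. ∎

**Theorem 3.** *For $k=1$ and every $s$ dividing $n$, the deterministic complexity is*
$$(1+o(1))\frac{n\log W}{\log(n/\sqrt s)}.$$

*Proof.* Since $\log(nm)=2\log(n/\sqrt s)$, the lower bound is Theorem 2. If $m<\log^2n$, then $\log(nm)=(1+o(1))\log n$, and running Algorithm 1 item by item gives the upper bound. So assume $m\ge\log^2n$, and set
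$$E=\lceil m/\log n\rceil,\qquad D=\lceil s/\log n\rceil.$$

Suppose a seller knows that $v_i-\ell_i\in[0,Ew)$ for each item in a set of at most $m/2$ items. It *scans* the set as follows. Starting from $c=E-1$, it repeatedly queries the items not yet returned, with thresholds $\ell_i+cw$. It lowers $c$ by one whenever the answer is "none", and stops when no items remain.

All excesses stay below $w$, so a returned item has $v_i-\ell_i\in[cw,(c+1)w)$. The scan takes at most $\lfloor m/2\rfloor+E$ queries, and we pad it to that length with empty queries. A scan with plain queries divides the width of every interval by $E$. A scan with fine queries and $w=Du$ divides it by $ED$.

Each seller splits its $m-2$ unknown items into sets $X$ and $Y$ of size at most $m/2$. Every interval starts at $\ell_i=0$, with width the least power of $E^2D$ exceeding $W$. In one *epoch*, the sellers use Lemma 4 to run a fine scan of $X$ alongside a plain scan of $Y$, and then repeat with the roles exchanged. Widths agree across sellers, so the unit of the fine queries is common.

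An epoch divides all widths by $E^2D\ge nm/\log^3n$. It takes at most
$$(m+2E)(2s+D-1)=(2+o(1))n$$
rounds. All widths therefore reach $1$ within $(2+o(1))\,n\log W/\log(nm)$ rounds. The initial binary searches take $O(s\log W)=O(n\log W/\log^2n)$ rounds, which is of lower order. ∎

## 4. Randomized Sellers

We now allow private coins and return to general $k$. The values are fixed before any coin is tossed, and the output must always be correct. The cost is the expected number of rounds for the worst value vector. It suffices to treat $m=1$, since a larger seller can handle its items separately.

Each seller lowers its price at a common speed from a random starting point. The items then become attractive at well-spread times, so each is bought shortly after its price drops below its value. The sale price is already a good estimate of the value, and no second pass is needed. Set
$$\varepsilon=1/\log a,\qquad A=(1+\varepsilon)a,\qquad d=\lceil6\log^2a\rceil.$$

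> **Algorithm 2: Staggered Descent** (for seller $i$)
>
> 1. Set $\ell_i=0$ and $L=W$.
> 2. While $L\ge1$, run a *phase* of $\lceil A+\varepsilon a\rceil+d$ rounds:
>    - Let $\delta=L/(\varepsilon a)$, and draw $\sigma_i$ uniformly from $(0,A]$.
>    - In round $t$ of the phase, post $\ell_i+L-(t-\sigma_i)\delta$. After one sale, post $\infty$ for the rest of the phase.
>    - If the item sold, set $\ell_i$ to the sale price. In any case, set $L=(d+1)\delta$.
> 3. For $\lceil a\rceil$ rounds, post $\ell_i+L$, withdrawing after one sale.
> 4. If the item did not sell in Step 3, output $\lceil\ell_i\rceil$ and withdraw. Otherwise find $v_i$ by taking turns.

**Theorem 4.** *Algorithm 2 never errs and uses $(1+o(1))Q^*$ rounds in expectation. This is optimal up to the factor $1+o(1)$, for every number of sellers.*

*Proof.* We begin with correctness. A sale price never exceeds the value, so $\ell_i\le v_i$ throughout. If $v_i>\ell_i+L$ in Step 3, then item $i$ sells there, since otherwise $k\lceil a\rceil\ge n$ other items would sell. An item that does not sell therefore has $v_i\in[\ell_i,\ell_i+L]$ with $L<1$, and its output is correct. The remaining items are learned correctly by taking turns.

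Next consider a phase that starts with $v_i\le\ell_i+L$ for all $i$. The utility of an unsold item $i$ in round $t$ is $(t-\alpha_i)\delta$, where
$$\alpha_i=\sigma_i+(\ell_i+L-v_i)/\delta\ \in\ (0,A+\varepsilon a].$$
The *arrival times* $\alpha_i$ are independent, and each is uniform on an interval of length $A$. Almost surely they are distinct and not integers. In each round the agent buys up to $k$ unsold items that have arrived, earliest first.

Call the phase *good* if, for all integers $0\le t_0<t_1\le\lceil A+\varepsilon a\rceil$, at most $k(t_1-t_0+d)$ items arrive in $(t_0,t_1]$. The number $Z$ of arrivals in a window of length $x$ is a sum of independent indicators with total mean at most $kx/(1+\varepsilon)$. Using $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$,
$$\Pr[Z\ge k(x+d)]\le\exp\Big(\frac{kx(e^\varepsilon-1)}{1+\varepsilon}-\varepsilon k(x+d)\Big)\le e^{-\varepsilon kd}\le a^{-6}.$$
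There are $O(a^2)$ windows, so the phase is good with probability $1-O(a^{-4})$.

We claim that in a good phase, an item $i$ arriving in $(t_1-1,t_1)$ sells by round $t_1+d$. Suppose it does not. Let $t_0<t_1$ be the largest nonnegative integer such that all items arriving by time $t_0$ have sold by the end of round $t_0$. After each of the rounds $t_0+1,\dots,t_1+d$, some item that has arrived, and did so before $t_1$, is still waiting. In each of these rounds the agent therefore buys $k$ items that arrived in $(t_0,t_1]$. Together with $i$, these are more arrivals than a good phase allows. This proves the claim.

In a good phase, every item thus sells at utility below $(d+1)\delta$, and the phase ends with $v_i<\ell_i+L$ for all $i$. Each phase divides $L$ by $\varepsilon a/(d+1)=a^{1-o(1)}$. So there are $(1+o(1))\log W/\log a\le a$ phases, each of length $(1+o(1))a$, and Steps 2 and 3 take $(1+o(1))Q^*$ rounds.

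With probability $1-O(a^{-3})$ all phases are good, and then nothing sells in Step 3. Taking turns costs $O(a\log W)=O(a^2)$ rounds, so it adds $o(1)$ to the expectation.

Finally, a single seller can simulate any protocol. Optimality therefore follows from the lower bound of Zhang & Conitzer (2020) stated in Section 1.2. ∎

## 5. Future Directions

Two ranges of parameters remain open. First, our adversary uses one shift for each scale, which is why the lower bound is tight only when $\log W\le(n/k)^{o(1)}$. For larger $W$, the deterministic complexity with one item per seller lies between $(1-o(1))Q^*$ and $(2+o(1))Q^*$, and we have not determined the constant. Second, we do not know the deterministic constant when $k>1$ and there are several sellers, each owning several items.

It would also be interesting to account for incentives. Our sellers follow the protocol even when it asks them to sell cheaply, and one may ask how fast learning can be when each must prefer to take part.

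## A. Omitted Proofs

*Proof of Lemma 3.* Let $y$ and $B=\prod_iB_i$ be the seller's history and box at the start of the stint, and let $B_i'$ be the updated intervals. Write $y_{i,t}$ for the extension of $y$ in which the next sale is of item $i$ in round $t$. Write $B[i\to I]$ for the box $B$ with $B_i$ replaced by $I$. Define
$$X_{i,t}=\mathbf 1[i\text{ is nominated in round }t]\cdot\frac{\mu\big(y_{i,t},\,B[i\to J_i-\theta_i]\big)}{\mu(y,B)}\cdot\frac{|B_i|^2}{|J_i|^2},\qquad X=\sum_{i,t}X_{i,t}.$$

Let $c_i=1-|B_i'|/|B_i|$ if item $i$ is not bought, and $c_i=0$ if it is. By (2), $c_i\le2\eta\le\frac12$, so $-2\log(1-c_i)\le4c_i$. The seller sells at most one item in the stint, and by Lemma 2 that item is nominated. Since $\mu$ is monotone,
$$\log\frac{\phi'}{\phi}\le\mathbf 1[\text{sale}]\log X+4\sum_ic_i, \tag{3}$$
where the first term is zero if there is no sale. We bound the two terms separately.

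*Items that are not bought.* The shift removes at most an $\eta/m$ fraction of $B_i$. If $M_i=1$, nothing more is removed. Otherwise $M_i\le\eta|B_i|$, and there are two cases.

- A flagged item loses at most $M_i$ further values.
- An item that is never flagged loses as many further values as there are elements of $R_i$ above $J_i$. Each of these elements would have caused it to be flagged. Their number is therefore at most $M_i\Pr[i\text{ is flagged}\mid\xi_{-i}]$, where $\xi_{-i}$ denotes the cohort's other virtual values.

Each case contributes at most $\eta\Pr[i\text{ is flagged}]$ to $\mathbb E c_i$. Summing over the seller's $m$ items gives
$$\mathbb E\sum_ic_i\le\eta+2\eta\,\mathbb Ef. \tag{4}$$

*The item that is bought.* Fix $i$ and $t$, and condition on $\xi_{-i}$. Let $J$ be the set of values of $\xi_i$ for which $i$ is nominated in round $t$. If $J$ is empty, then $X_{i,t}=0$. Otherwise, nomination in round $t$ has probability $|J|/M_i$, and on this event $J_i=J$.

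The shift is independent of all virtual values, and any fixed integer lies in $J-\theta_i$ with probability at most $m|J|/M_i$. Since $\mu(y_{i,t},\cdot)$ is a measure on output vectors,
$$\mathbb E_{\theta_i}\,\mu\big(y_{i,t},B[i\to J-\theta_i]\big)\le\frac{m|J|}{M_i}\,\mu(y_{i,t},B).$$
Using (2), we obtain
$$\mathbb E[X_{i,t}\mid\xi_{-i}]\le\frac{|J|}{M_i}\cdot\frac{m|J|}{M_i}\cdot\frac{|B_i|^2}{|J|^2}\cdot\frac{\mu(y_{i,t},B)}{\mu(y,B)}\le\frac{4m}{\eta^2}\cdot\frac{\mu(y_{i,t},B)}{\mu(y,B)}.$$

The histories $y_{i,t}$ are mutually exclusive extensions of $y$, so $\sum_{i,t}\mu(y_{i,t},B)\le\mu(y,B)$. Hence $\mathbb EX\le4m/\eta^2$.

Let $C=4m/\eta^3$. The inequality $\log X\le\log C+X/C$ holds pointwise, so however the sale depends on the shifts or on later cohorts,
$$\mathbb E\big[\mathbf 1[\text{sale}]\log X\big]\le\Pr[\text{sale}]\log C+\eta. \tag{5}$$
Substituting (4) and (5) into (3) proves the lemma. ∎
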